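# The deterministic Lasso in three inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The oracle inequality of van de Geer (2007) for the Lasso with convex loss says that one of two bounds holds. We give a short proof in which the first bound is the sum of three elementary inequalities, and the second follows by doubling one of them. The argument needs no auxiliary estimator and no proof that the error lies in a cone. It yields the full statement, with a weaker condition on the tuning parameter and a sharper second bound.

KEY WORDS: compatibility, convexity, Lasso, oracle inequality

## 1. Introduction

This note gives a simpler proof of the main result, Lemma 2.1, of van de Geer (2007). The simplification comes from two changes. The first is that we never show that the estimation error belongs to the cone of the compatibility condition. Outside that cone the penalty alone controls the error, and this accounts for the second of the two bounds. The other change is that we treat at once all vectors whose penalized empirical risk is at most that of the oracle. They form a convex set, so the estimate has to be made only once.

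Section 2 states the result, and Section 3 explains the idea and compares it with earlier work. The proof, in Section 4, uses only the definitions.

The setting is van de Geer's. The observations $Z_1,\ldots,Z_n$ take values in a space $\mathcal Z$. Each element $f$ of a real normed space $(\mathbf F,\|\cdot\|)$ has a loss function $\rho_f:\mathcal Z\to\mathbf R$, and $\rho_f(z)$ is convex in $f$ for every $z$.

### 1.1 The target

Write

$$P_n\rho:=\frac1n\sum_{i=1}^n\rho(Z_i),\qquad P\rho:=\frac1n\sum_{i=1}^nE\rho(Z_i).$$

The target $f^0$ minimizes $P\rho_f$ over $\mathbf F$. The excess risk

$$\mathcal E(f):=P(\rho_f-\rho_{f^0})$$

is therefore nonnegative.

### 1.2 The Lasso

Let $\beta\mapsto f_\beta$ be a linear map from $\mathbf R^p$ to $\mathbf F$, and let $\lambda>0$. A Lasso estimator $\hat\beta$ is any minimizer of the convex function

$$L_n(\beta):=P_n\rho_{f_\beta}+\lambda\|\beta\|_1 .$$

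It will be compared with a fixed vector $\beta^*$. The set

$$K:=\{\beta\in\mathbf R^p:\ L_n(\beta)\le L_n(\beta^*)\}$$

is convex and contains both $\beta^*$ and $\hat\beta$.

### 1.3 The empirical process

Randomness enters only through the quantities

$$\mathbf Z_M:=\sup_{\|\beta-\beta^*\|_1\le M}\big|(P_n-P)(\rho_{f_\beta}-\rho_{f_{\beta^*}})\big|,\qquad M>0 .$$

The result is a deterministic statement about samples for which one of them is small. The probability of this event, studied in van de Geer (2008), plays no part here.

### 1.4 The margin behavior

Let $\mathbf F_\eta\subset\mathbf F$ be a neighborhood of the target. Let $G$ be strictly convex on $[0,\infty)$ with $G(0)=0$, and let

$$H(v):=\sup_{u\ge0}\{uv-G(u)\},\qquad v\ge 0,$$

be its convex conjugate. Taking $u=0$ shows that $H\ge0$.

**Definition** *The* margin condition *is the requirement that $\mathcal E(f)\ge G(\|f-f^0\|)$ throughout $\mathbf F_\eta$.*

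By the definition of $H$, the margin condition implies

$$v\|f-f^0\|\le\mathcal E(f)+H(v)\qquad(f\in\mathbf F_\eta,\ v\ge0).\tag{1}$$

## 2. An oracle inequality

### 2.1 The compatibility condition

**Definition** (van de Geer, 2007) *A set $\mathcal J\subset\{1,\ldots,p\}$ satisfies the* compatibility condition *with constants $\phi>0$ and $0<\nu\le\infty$ when every $b\in\mathbf R^p$ in the cone $\sum_{j\notin\mathcal J}|b_j|\le3\sum_{j\in\mathcal J}|b_j|$ obeys*

$$\sum_{j\in\mathcal J}|b_j|\le\frac{\sqrt{|\mathcal J|}}{\phi}\|f_b\|+\frac1{1+\nu}\sum_{j\notin\mathcal J}|b_j|.\tag{2}$$

### 2.2 The result

Fix $0<\delta<1$. Let $\beta^*$ be any vector whose support $\mathcal J^*$ satisfies the compatibility condition, with constants $\phi^*$ and $\nu^*$. Put

$$a:=\frac{\nu^*}{2+\nu^*},\qquad v^*:=\frac{2\lambda\sqrt{|\mathcal J^*|}}{\phi^*\delta},$$

with $a:=1$ if $\nu^*=\infty$, and

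$$\mathcal E^*:=\mathcal E(f_{\beta^*}),\qquad\varepsilon^*:=(1+\delta)\mathcal E^*+2\delta H(v^*).$$

Then $0<a\le1$ and $\mathcal E^*\le\varepsilon^*$.

**Theorem 2.1** *Suppose that $0<\varepsilon^*<\infty$. Let $\lambda_0>0$ satisfy*

$$\lambda>\max\{2/a,\,4\}\,\lambda_0,\tag{3}$$

*and put $M^*:=\varepsilon^*/\lambda_0$. Suppose that the margin condition holds, and that $f_\beta\in\mathbf F_\eta$ whenever $\|\beta-\beta^*\|_1\le M^*$. On the event $\mathcal S:=\{\mathbf Z_{M^*}\le\varepsilon^*\}$, every $\beta\in K$, and in particular $\beta=\hat\beta$, satisfies*

$$(1-\delta)\mathcal E(f_\beta)+a\lambda\|\beta-\beta^*\|_1\le2\varepsilon^*\tag{4}$$

*or*

$$2\mathcal E(f_\beta)+\lambda\|\beta-\beta^*\|_1\le2(\varepsilon^*+\mathcal E^*).\tag{5}$$

### 2.3 The original statement

Lemma 2.1 of van de Geer (2007) takes for $\beta^*$ the oracle, which minimizes $\varepsilon^*$ among the vectors with compatible support. It assumes $\lambda\ge8\lambda_0/a$ in place of (3), and concludes that on $\mathcal S$ the Lasso satisfies (4) or

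$$\mathcal E(f_{\hat\beta})+\lambda\|\hat\beta-\beta^*\|_1\le4\varepsilon^*/a.\tag{6}$$

Theorem 2.1 contains this statement. The assumption on $\lambda$ implies (3), and (5) implies (6) because $2(\varepsilon^*+\mathcal E^*)\le4\varepsilon^*\le4\varepsilon^*/a$.

Nothing is lost by requiring $0<\varepsilon^*<\infty$ and $\lambda_0>0$. The bounds are trivial when $\varepsilon^*=\infty$. Positivity is implicit in the original, where $\mathbf Z_M$ is also defined only for $M>0$.

### 2.4 The case $\nu^*=\infty$

Here $a=1$. If also $\delta=1/2$, then doubling (4) gives $\mathcal E(f_\beta)+2\lambda\|\beta-\beta^*\|_1\le4\varepsilon^*$, so the two bounds have a common consequence.

**Corollary 2.1** *Take $\nu^*=\infty$ and $\delta=1/2$ in Theorem 2.1, so that (3) reads $\lambda>4\lambda_0$. On $\mathcal S$,*

$$\mathcal E(f_{\hat\beta})+\lambda\|\hat\beta-\beta^*\|_1\le4\varepsilon^*=6\mathcal E^*+4H\left(\frac{4\lambda\sqrt{|\mathcal J^*|}}{\phi^*}\right).$$

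Under the stronger assumption $\lambda\ge8\lambda_0$, this is Theorem 6.4 of Bühlmann and van de Geer (2011).

## 3. On the compatibility condition

### 3.1 Outside the cone

Let $x$ and $y$ be the contributions to $\lambda\|\beta-\beta^*\|_1$ of the coordinates inside and outside $\mathcal J^*$. The quantity to be bounded is $x+y$, whereas the penalty gives control of $y-x$. In the cone $y\le3x$, the compatibility condition links the two. Outside the cone no hypothesis is needed, because

$$y>3x\quad\Longleftrightarrow\quad x+y<2(y-x).$$

So it does not matter on which side the error falls: (4) holds in the cone and (5) holds outside it. In two common situations the outside is the better side, and the second alternative disappears.

**Corollary 3.1** *In Theorem 2.1, suppose that $\nu^*\le2$ or that $\mathcal E^*=0$. Then on $\mathcal S$ every $\beta\in K$ satisfies (4).*

### 3.2 Relation with other proofs

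The closest proofs are the original one and that of Bühlmann and van de Geer (2011, Theorem 6.4). The latter is the simplest earlier version known to us, and follows the same plan in the special case $\nu^*=\infty$, $\delta=1/2$. Besides the three inequalities used below, this plan has the following steps.

1. The estimator is replaced by $\tilde\beta=s\hat\beta+(1-s)\beta^*$, with $s=M^*/(M^*+\|\hat\beta-\beta^*\|_1)$.
2. The quantity $x$ is compared with a tuned threshold, $(2/a-1)\varepsilon^*$. Below it, one bounds $y$ and then $x+y$.
3. Above the threshold, one proves that $\tilde\beta-\beta^*$ lies in the cone.
4. In each case, the bound for $\tilde\beta$ is converted into a preliminary bound for $\hat\beta$.
5. The argument is run a second time, for $\hat\beta$.

In Section 4, the equivalence displayed above replaces steps 2 and 3. Steps 1, 4 and 5 are replaced by the remark that a convex set which contains the center of a sphere, and misses the sphere, lies inside it. Dropping the threshold also removes the factor $1/a$ from (6).

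Later versions include van de Geer (2013, Theorem 2.2), which follows the book with a different cone and event, the extension to the elastic net by Caner and Kock (2016), and the treatment of general norms in van de Geer (2016, Chapter 7). Their hypotheses and constants differ from those considered here. Negahban et al. (2012) assume a differentiable loss and restricted strong convexity of the empirical risk, neither of which is available in our setting.

The individual tools are not new. Inequalities (7), (8) and (9) below, including the weight $a$, are all present in substance in van de Geer (2007). Confining the minimizer of a convex function by inspecting a sphere is classical; see Hjort and Pollard (1993, Lemma 2) and, in high dimensions, Negahban et al. (2012) and Fan et al. (2018). For least squares, errors outside a cone are treated as the easy case in, for example, Dalalyan et al. (2017) and Bellec et al. (2018). What this note adds is the observation that van de Geer's two alternatives can be read off from the two sides of the given cone, and the resulting one-pass proof.

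## 4. Proofs

**Proof of Theorem 2.1.** Work on $\mathcal S$, and take $\beta\in K$ with $\|\beta-\beta^*\|_1\le M^*$. Write $\mathcal E:=\mathcal E(f_\beta)$ and

$$x:=\lambda\sum_{j\in\mathcal J^*}|\beta_j-\beta_j^*|,\qquad y:=\lambda\sum_{j\notin\mathcal J^*}|\beta_j|,\qquad w:=\frac{\lambda\sqrt{|\mathcal J^*|}}{\phi^*}\|f_\beta-f_{\beta^*}\|,$$

so that $x+y=\lambda\|\beta-\beta^*\|_1$.

Since $\beta\in K$, we have $P_n(\rho_{f_\beta}-\rho_{f_{\beta^*}})\le\lambda\|\beta^*\|_1-\lambda\|\beta\|_1\le x-y$. Replacing $P_n$ by $P$ costs at most $\mathbf Z_{M^*}\le\varepsilon^*$, so

$$\mathcal E+(y-x)\le\varepsilon^*+\mathcal E^*.\tag{7}$$

The triangle inequality gives $2w\le\delta v^*\|f_\beta-f^0\|+\delta v^*\|f_{\beta^*}-f^0\|$. Applying (1) to both terms,

$$2w\le\delta\mathcal E+\delta\mathcal E^*+2\delta H(v^*)=\delta\mathcal E+\varepsilon^*-\mathcal E^*.\tag{8}$$

If $y\le3x$, then (2) with $b=\beta-\beta^*$ gives $x\le w+y/(1+\nu^*)$. Multiply by $1+a$, and use $1+a\le2$ and $(1+a)/(1+\nu^*)=1-a$, to get

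$$a(x+y)\le(y-x)+2w.\tag{9}$$

The sum of (7), (8) and (9) is (4). If instead $y>3x$, then $x+y<2(y-x)$, and doubling (7) gives (5).

In either case $\lambda\|\beta-\beta^*\|_1\le\max\{2/a,4\}\,\varepsilon^*<\lambda M^*$, by (3). Thus no point of $K$ is at $\ell^1$ distance exactly $M^*$ from $\beta^*$. As $K$ is convex and contains $\beta^*$, no point of $K$ is farther away either. The vectors $\beta$ considered above therefore make up all of $K$. □

**Proof of Corollary 3.1.** It suffices to show that (5) implies (4). If $\nu^*\le2$, then $a\le1/2$, and we halve (5) and use $\mathcal E^*\le\varepsilon^*$. If $\mathcal E^*=0$, the two right-hand sides agree, and the left-hand side of (5) is at least that of (4). □
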